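\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\no}{\noindent}
\newcommand{\T}{^{\intercal}}
\newcommand{\SA}{\mathcal{S}_A}
\newcommand{\SB}{\mathcal{S}_B}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\par\bigskip\no{\bf #1}\par\nopagebreak\medskip\no\ignorespaces}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\begin{center}
{\large\bf An Exact Error Identity for Doubly Robust Inference\\
with Non-probability Survey Samples}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\hrule

{\small
\begin{quotation}
\no
Chen, Li and Wu estimate a finite population mean from a non-probability sample by
combining an outcome regression with a logistic propensity model fitted against a
reference probability sample. We give a short, self-contained proof of their theorems
on double robustness and on the asymptotic variance, understood as the variance of the
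leading linear term. The propensity parameter is eliminated algebraically, and the
estimation error becomes an exact linear combination of four quantities. Bounding the
terms gives root-$N$ consistency under either model. Replacing the coefficients by
constants gives the variance formula under the propensity model. We work in the original
framework: independent samples, a non-vanishing sampling fraction, working propensities
bounded away from zero, a root-$N$ regression estimator, and moment, smoothness and
design-consistency conditions. Conditions left implicit in the original are written out,
and examples show that its printed list alone is insufficient.

\medskip
\no
KEY WORDS \ Asymptotic variance, design-based inference, inverse probability weighting,
propensity score, pseudo likelihood, regression estimator.
\end{quotation}
}

\hrule

\head{1. INTRODUCTION}
Volunteer panels and other non-probability samples are cheap to collect, but the chance
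that a unit takes part is unknown. A common remedy is to borrow covariate information
from a probability survey of the same population; see Wu (2022) for a review. Chen, Li
and Wu (2020), hereafter CLW, fit a logistic model for participation by pseudo
likelihood and insert the fitted propensity scores into an augmented weighted estimator
of the type introduced by Robins et al.\ (1994). Their main result, Theorem 2, states
that the estimator is consistent if either the propensity model or the outcome model is
correct, and gives its asymptotic variance in the first case. Their Theorem 1 treats
weighting without an outcome model. We use the numbering of their 2018 arXiv version.

The proof in CLW has two stages. For Theorem 1, the mean and the propensity parameter are
stacked in one system of estimating equations. Consistency is referred to Tsiatis (2006),
the system is expanded, its block Jacobian is inverted, and the variance is extracted
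from a sandwich matrix. Theorem 2 then takes three more expansions, one in the regression
parameter and one for each of the two ratios in the estimator. Double robustness is
asserted without a detailed argument.

Joint estimating equations are also used, for other estimators of the propensity scores,
by Kim and Wang (2019) and Leedy and Kim (2026). Seaman et al.\ (2025) extend the CLW
formulas to domain means, taking root-$N$ convergence of both fitted parameters as an
assumption. A known shortcut to such formulas is to add a multiple of the estimating
function to the estimator, chosen to cancel the expected derivative in the estimated
parameter (Randles, 1982; Kim and Rao, 2009). To turn that shortcut into a proof one must
still establish the rate of the parameter estimate and control the remainder.

We replace the expansions by one finite-sample identity. The errors of the fitted
propensity scores enter both the score equation and the inverse weights, and can be
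eliminated between the two. What remains is formula (3.4) below, which has four terms and
no remainder, and holds whether or not either model is correct. Both assertions of
Theorem 2 are read off from it. Its coefficients are needed only up to $o_p(1)$, for which
the inequalities of Markov and Chebyshev suffice. No theorem on estimating equations is
quoted, and the existence of the pseudo likelihood estimator is proved along the way.

The ingredients are classical. The mean value form of a score equation is standard, and
our identity (3.3) is an exact version of the asymptotic regression representation that
Kim and Kim (2007) obtained for nonresponse weighting. Locating the maximizer of a
concave likelihood from its behaviour on a small sphere is the method of Fahrmeir and
Kaufmann (1985) and Hjort and Pollard (1993). The bound we use on the variation of the
logistic density appears in the latter paper and in Bach (2010). Our contribution is the
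reduction of the whole theorem to (3.4).

Section 2 sets up notation. The identities and theorems are in Section 3, and Section 4
comments on their scope. The Appendix lists the regularity conditions, compares them
with those printed in CLW, and completes the proofs.

\head{2. PROPENSITY SCORES AND ESTIMATORS}
{\bf 2.1 Basic Setting}

\medskip
\no
Unit $i=1,\dots,N$ has a response $y_i$ and a nonrandom covariate vector $x_i$ of fixed
dimension. The target is $\mu_y=N^{-1}\sum_{i=1}^N y_i$, and limits are taken along a
sequence of populations with $N\to\infty$. We observe $(x_i,y_i)$ on a non-probability
sample $\SA$ of size $n_A$, with membership indicators $R_i$. We observe $x_i$ on a
probability sample $\SB$, with weights $d_i=1/P(i\in\SB)<\infty$. We assume throughout
that, given the population values, the two samples are independent, the $R_i$ are
pairwise independent, and $\pi_i=P(R_i=1)$ depends only on $x_i$.

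Let $\psi(u)=1/\{1+\exp(-u)\}$. The fitted propensity scores are
$\hat p_i=\psi(x_i\T\hat\theta)$, where $\hat\theta$ maximizes the concave function
\[
l(\theta)=\frac1N\sum_{i\in\SA}x_i\T\theta
-\frac1N\sum_{i\in\SB}d_i\log\{1+\exp(x_i\T\theta)\}.
\]
Their population counterparts are $p_i=\psi(x_i\T\theta^*)$, where $\theta^*$ is assumed
to solve $\sum_{i=1}^N(\pi_i-p_i)x_i=0$. A working regression $m(x,\beta)$ is fitted by
any estimator $\hat\beta=\beta^*+O_p(N^{-1/2})$, with $\beta^*$ fixed. Write
$m_i=m(x_i,\beta^*)$, $\hat m_i=m(x_i,\hat\beta)$ and $\dot m_i=\dot m(x_i,\beta^*)$,
where the dot denotes the gradient in $\beta$.

The {\em propensity model holds} if $\pi_i=\psi(x_i\T\theta_0)$ for some $\theta_0$. We
then take $\theta^*=\theta_0$, so that $p_i=\pi_i$, and treat the $y_i$ as fixed. The
{\em outcome model holds} if $y_i=m_i+\varepsilon_i$, where the $\varepsilon_i$ have mean
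zero and variances $\sigma_i^2$, and are independent of each other and of
$(R_1,\dots,R_N)$. Probabilities then refer also to the $\varepsilon_i$.

\head{2.2 Estimators and Linear Terms}
For an array $f=(f_1,\dots,f_N)$ of numbers, vectors or matrices, define
\begin{align*}
M(f)&=\frac1N\sum_{i=1}^N f_i, & B(f)&=\frac1N\sum_{i\in\SB}d_if_i,\\
A(f)&=\frac1N\sum_{i\in\SA}\frac{f_i}{p_i}, &
\hat A(f)&=\frac1N\sum_{i\in\SA}\frac{f_i}{\hat p_i}.
\end{align*}
Operations on arrays are performed unit by unit. The estimators of CLW are
\[
\hat\mu_{IPW1}=\hat A(y),\qquad
\hat\mu_{IPW2}=\frac{\hat A(y)}{\hat A(1)},\qquad
\hat\mu_{DR2}=\frac{\hat A(y-\hat m)}{\hat A(1)}+\frac{B(\hat m)}{B(1)}.
\]
Put
\[
U=A(px)-B(px),\qquad H=M\{p(1-p)xx\T\},\qquad b(f)=H^{-1}M\{(1-p)fx\}.
\]
Each estimator will have a leading term of the form
\[
L(f,g)=A(f)-b(f)\T U+B(g)-M(f+g).
\]
This equals $A\{f-px\T b(f)\}+B\{g+px\T b(f)\}-M(f+g)$. Under the propensity model, and
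for nonrandom $f$ and $g$, it is a centred sum of two independent Horvitz--Thompson
estimators. It therefore has mean zero and variance
\begin{align*}
V(f,g)={}&\frac1{N^2}\sum_{i=1}^N\pi_i(1-\pi_i)
\Big\{\frac{f_i}{\pi_i}-b(f)\T x_i\Big\}^2\\
&+\frac1{N^2}\Var\Big[\sum_{i\in\SB}d_i\{g_i+\pi_ix_i\T b(f)\}\Big].
\tag{2.1}
\end{align*}

\head{3. EXACT IDENTITIES AND DOUBLY ROBUST INFERENCE}
{\bf 3.1 Elimination of the Propensity Parameter}

\medskip
\no
For $\theta=\theta^*+\delta$, let
$w_i(\theta)=\int_0^1\psi'(x_i\T\theta^*+s\,x_i\T\delta)\,ds>0$ be the slope of the chord
of $\psi$, so that
\[
\psi(x_i\T\theta)-p_i=w_i(\theta)\,x_i\T\delta. \tag{3.1}
\]
Since $\nabla l(\theta)=A(px)-B\{\psi(x\T\theta)x\}$, we get
\[
\nabla l(\theta)=U-B\{w(\theta)xx\T\}\,\delta. \tag{3.2}
\]
Suppose that $\hat\theta$ exists and that $\hat H=B(\hat wxx\T)$ is invertible, where
$\hat w=w(\hat\theta)$. Then (3.2) gives $\hat\theta-\theta^*=\hat H^{-1}U$. Dividing
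(3.1) at $\hat\theta$ by $p_i\hat p_i$ gives
$1/p_i-1/\hat p_i=\hat w_ix_i\T\hat H^{-1}U/(p_i\hat p_i)$. Hence, for every scalar
array $f$,
\[
\hat A(f)=A(f)-\hat b(f)\T U,\qquad
\hat b(f)=\hat H^{-1}A(\hat wfx/\hat p). \tag{3.3}
\]
Weighting by $1/\hat p_i$ is thus exactly a regression estimator with base weights
$1/p_i$, auxiliary variable $p_ix_i$ and benchmark $B(px)$. The following lemma contains
all that we need to know about $\hat\theta$. Conditions {\bf D1}--{\bf D5} are stated in
Section A.1.

\medskip
\no{\bf Lemma 1.} {\em Assume {\bf D2} and {\bf D3}. With probability tending to one,
$\hat\theta$ exists, is unique, and $\hat H$ is invertible. Moreover,
\begin{itemize}
\item[\rm(a)] $U=O_p(N^{-1/2})$ and $\max_i|p_i/\hat p_i-1|=o_p(1)$;
\item[\rm(b)] $\hat b(f)=O_p(1)$ whenever $M(f^2)=O_p(1)$;
\item[\rm(c)] if the propensity model holds, $\hat b(f)=b(f)+o_p(1)$ for nonrandom $f$
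with $M(f^2)=O(1)$.
\end{itemize}}

\head{3.2 Inverse Probability Weighted Estimators}
Applied to $y$ and to $y-\mu_y$, identity (3.3) yields the first theorem of CLW.

\medskip
\no{\bf Theorem 1.} {\em In the setting of Section 2.1, assume {\bf D1}--{\bf D4} and the
propensity model. Then both weighted estimators have error $O_p(N^{-1/2})$, and
\begin{align*}
\hat\mu_{IPW1}-\mu_y&=L(y,0)+o_p(N^{-1/2}),\\
\hat\mu_{IPW2}-\mu_y&=L(y-\mu_y,0)+o_p(N^{-1/2}).
\end{align*}
The leading terms have mean zero and variances $V(y,0)$ and $V(y-\mu_y,0)$.}

\medskip
These are the quantities $V_{IPW1}$ and $V_{IPW2}$ of CLW, whose vectors ${\bf b}_1$ and
${\bf b}_2$ are $b(y)$ and $b(y-\mu_y)$.

\head{3.3 Doubly Robust Estimator}
Centre the residuals and the predictions:
\[
e=y-m-M(y-m),\qquad g=m-M(m).
\]
Use chord slopes for the regression as well. With
$v_i=\int_0^1\dot m\{x_i,\beta^*+s(\hat\beta-\beta^*)\}\,ds$ we have
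$\hat m_i=m_i+v_i\T(\hat\beta-\beta^*)$. Substitute this in $\hat\mu_{DR2}$. Both ratios
reproduce constants, and the two centring constants add up to $\mu_y$. Applying (3.3) to
$e$, we obtain
\[
\boxed{\;\hat\mu_{DR2}-\mu_y=\frac{A(e)-\hat b(e)\T U}{\hat A(1)}+\frac{B(g)}{B(1)}
+\hat\gamma\T(\hat\beta-\beta^*)\;} \tag{3.4}
\]
where $\hat\gamma=B(v)/B(1)-\hat A(v)/\hat A(1)$.

The error is a linear combination of $A(e)$, $U$, $B(g)$ and $\hat\beta-\beta^*$. We check
in Section A.4 that, under either model, these four quantities are $O_p(N^{-1/2})$ and
their coefficients are $O_p(1)$. Under the propensity model the coefficients are $1$,
$-b(e)$, $1$ and $0$, up to $o_p(1)$. This gives the main theorem.

\medskip
\no{\bf Theorem 2.} {\em In the setting of Section 2.1, assume {\bf D1}--{\bf D5}.
\begin{itemize}
\item[\rm(i)] If the propensity model or the outcome model holds, then
$\hat\mu_{DR2}-\mu_y=O_p(N^{-1/2})$. In particular, $\hat\mu_{DR2}$ is doubly robust.
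\item[\rm(ii)] If the propensity model holds, then, whether or not the regression is
correctly specified,
\[
\hat\mu_{DR2}-\mu_y=L(e,g)+o_p(N^{-1/2}).
\]
The leading term has mean zero and variance $V(e,g)$, given by {\rm(2.1)}.
\end{itemize}}

In the notation of CLW, $M(y-m)=h_N$, $b(e)={\bf b}_3$ and $g_i+\pi_ix_i\T b(e)=t_i$. Thus
$V(e,g)$ is their $V_{DR2}$, term by term. By {\bf D1}, all rates may equally be written
with $n_A$ in place of $N$.

\head{4. ADDITIONAL REMARKS}
CLW write their conclusions as $\Var(\hat\mu)=V+o(n_A^{-1})$. What their proofs derive is
an expansion in probability whose leading term $L$ has variance $V$, and that is the
statement proved here. The hypotheses cannot control the literal second moment of
$\hat\mu$, since $\hat\theta$ fails to exist for some samples and $\hat\beta$ is bounded
only in probability. The literal formula does hold after a change on a negligible event.
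Let $a_N\to0$ so slowly that, with probability tending to one, $\hat\mu$ is defined and
$|\hat\mu-\mu_y-L|\le a_NN^{-1/2}$. Off this event, replace $\hat\mu$ by $\mu_y+L$. The
resulting standard deviation is within $a_NN^{-1/2}$ of $V^{1/2}$, so the variance is
$V+o(N^{-1})$ whenever $V=O(N^{-1})$.

Identity (3.4) also shows why several of the usual calculations can be dropped. The
estimated population sizes $N\hat A(1)$ and $NB(1)$ need no expansion, because after
centring they only rescale quantities that are already $O_p(N^{-1/2})$. No joint
covariance matrix of $(\hat\mu,\hat\theta)$ is needed, because $\hat\theta$ survives only
inside the coefficients. A misspecified propensity model needs no separate
linearization, because no model was used to derive the identity.

\head{APPENDIX}
{\bf A.1 Regularity Conditions}

\medskip
\no
Here $c\in(0,1)$ is a constant that does not depend on $N$.

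\begin{itemize}
\item[\bf D1] $n_A/N$ converges in probability to a positive constant.
\item[\bf D2] $p_i\ge c$ for all $i$, $M(\|x\|^3)=O(1)$, and all eigenvalues of $H$ are at
least $c$.
\item[\bf D3] $B(f)-M(f)$ is $O_p(N^{-1/2})$ for $f=1$ and $f=px$, and is $o_p(1)$ for
$f=p(1-p)xx\T$.
\item[\bf D4] $M(y^2)=O(1)$. Under the outcome model this is replaced by
$M(\sigma^2)=O(1)$.
\item[\bf D5] (a) On a fixed ball around $\beta^*$, $m(x_i,\cdot)$ is twice continuously
differentiable, and the norms of its gradient and Hessian are at most $k_i$, where
$M(k)=O(1)$.

(b) $B(m)-M(m)=O_p(N^{-1/2})$ and $B(\dot m)-M(\dot m)=o_p(1)$.

(c) $M(m^2)=O(1)$ and $\max_i\|\dot m_i\|=o(N)$.
\end{itemize}

These correspond to conditions C1--C6 of CLW as they are used in the original proof. We
read positive definiteness uniformly in $N$, and place the smoothness conditions at
$\beta^*$, where that proof expands. Independence of the samples is used there when the
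two variance components are added. There are three further differences from the printed
list, and Section A.5 shows that none of them can simply be deleted.

First, C4 names only the arrays $x$, $y$ and $m$. The original proof also applies it to
$px$ and $p(1-p)xx\T$ to obtain its equation (A.2), to $\dot m$ after its equation (A.3),
and to $1$ in the H\'ajek expansion. We list these arrays in {\bf D3} and {\bf D5}(b).

Second, {\bf D5}(c) is not printed. Its first half is what CLW need in order to apply
their Theorem 1 to $y-m$. Its second half serves only to justify the law of large numbers
for $\dot m$ over $\SA$, which they assert. For linear and logistic outcome regressions,
{\bf D5}(a) and {\bf D5}(c) follow from {\bf D2}.

Third, CLW state no conditions for the case of a wrong propensity model. We impose their
conditions on the working scores $p_i$, which changes nothing when that model is correct.

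\head{A.2 Proof of Lemma 1}
Since $p_i\ge c$ and the $R_i$ are pairwise independent,
\[
A(|f|)\le \frac{M(|f|)}{c},\qquad \Var A(f)\le\frac{M(f^2)}{c^2N}, \tag{A.1}
\]
the second bound being for nonrandom $f$. We apply these to vectors coordinatewise. Under
the propensity model we also have $EA(f)=M(f)$. Under any model, the definition of
$\theta^*$ gives $EA(px)=M(\pi x)=M(px)$. So $U=O_p(N^{-1/2})$ by (A.1) and {\bf D3}.

Consider the ball $\|\delta\|\le r=N^{-2/5}$. By {\bf D2}, $\max_i\|x_i\|=O(N^{1/3})$, so
on this ball $|x_i\T\delta|\le\eta$, where $\eta=r\max_i\|x_i\|\to0$. The derivatives
$(\log\psi)'=1-\psi$ and $(\log\psi')'=1-2\psi$ lie in $[-1,1]$. Hence, for all $i$ and
throughout the ball,
\[
\frac{\psi(x_i\T\theta)}{p_i}\quad\text{and}\quad\frac{w_i(\theta)}{p_i(1-p_i)}
\quad\text{lie in }[\exp(-\eta),\exp(\eta)]. \tag{A.2}
\]
As a quadratic form, $B\{w(\theta)xx\T\}$ therefore lies between
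$\exp(\pm\eta)B\{p(1-p)xx\T\}$. By {\bf D3} and $H=O(1)$, it equals $H+o_p(1)$ uniformly
on the ball. Since $\|U\|=o_p(r)$, (3.2) shows that, with probability tending to one, this
matrix is positive definite on the ball and
\[
\delta\T\nabla l(\theta^*+\delta)\le r\|U\|-cr^2/2<0
\qquad\text{for all }\|\delta\|=r.
\]
On this event the maximum of $l$ over the ball is attained at an interior point. Also the
$x_i$, $i\in\SB$, span the covariate space, so $l$ is strictly concave and that point is
its unique global maximizer $\hat\theta$. Thus $\hat H=H+o_p(1)$, and (A.2) holds at
$\hat\theta$, which completes (a).

If $M(f^2)=O_p(1)$, then $A(|f|\,\|x\|)=O_p(1)$ by (A.1) and the Cauchy--Schwarz
inequality. By (A.2), $\hat w_i/\hat p_i=1-p_i+O(\eta)$ uniformly in $i$. As
$\|H^{-1}\|\le1/c$,
\[
\hat b(f)=H^{-1}A\{(1-p)fx\}+o_p(1)=O_p(1),
\]
which is (b). In case (c), $A\{(1-p)fx\}$ has mean $Hb(f)$, and by (A.1) each coordinate
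has variance at most $\max_i\|x_i\|^2M(f^2)/(c^2N)\to0$. \done

\head{A.3 Proof of Theorem 1}
For $f=y$, $y-\mu_y$ or $1$, identity (3.3), Lemma 1 and (A.1) give
\[
\hat A(f)-M(f)=L(f,0)+o_p(N^{-1/2})=O_p(N^{-1/2}).
\]
The case $f=y$ is the first claim. The other two cases give the second, because
$\hat\mu_{IPW2}-\mu_y=\hat A(y-\mu_y)/\hat A(1)$. The variances are (2.1). \done

\head{A.4 Proof of Theorem 2}
With probability tending to one, $\hat\beta$ lies in the ball of {\bf D5}(a) and, by
Lemma 1, (3.4) holds. On this event $\|v_i-\dot m_i\|\le k_i\|\hat\beta-\beta^*\|$. We have
$\|\dot m_i\|\le k_i$, $A(k)=O(1)$ by (A.1), and $B(k)=O_p(1)$ because $EB(k)=M(k)$.
Lemma 1(a) and {\bf D5}(b) then give
\[
\hat A(v)=A(\dot m)+o_p(1)=O_p(1),\qquad B(v)=M(\dot m)+o_p(1)=O_p(1). \tag{A.3}
\]

(i) We have $\hat A(1)\ge n_A/N$, $B(1)=1+o_p(1)$ and, under either model,
$M(e^2)\le M\{(y-m)^2\}=O_p(1)$. By {\bf D1}, Lemma 1(b) and (A.3), all four coefficients
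in (3.4) are $O_p(1)$. The quantities $U$ and $\hat\beta-\beta^*$ are $O_p(N^{-1/2})$, and
so is $B(g)=B(m)-M(m)B(1)$ by {\bf D3} and {\bf D5}. It remains to bound $A(e)$.

Under the propensity model, $A(e)$ has mean $M(e)=0$ and variance $O(N^{-1})$ by (A.1).
Under the outcome model,
\[
A(e)=\frac1N\sum_{i=1}^N\Big\{\frac{R_i}{p_i}-A(1)\Big\}\varepsilon_i,
\]
and each factor in braces lies in $[-1/c,1/c]$. Given the $R_i$, this sum has mean zero and
variance at most $M(\sigma^2)/(c^2N)$. In both cases $A(e)=O_p(N^{-1/2})$.

(ii) Under the propensity model, (A.1) gives $A(1)=1+o_p(1)$. It also gives
$A(\dot m)=M(\dot m)+o_p(1)$, because $M(\|\dot m\|^2)\le M(k)\max_i\|\dot m_i\|=o(N)$.
Therefore $\hat A(1)=1+o_p(1)$ by Lemma 1(a), $\hat\gamma=o_p(1)$ by (A.3), and
$\hat b(e)=b(e)+o_p(1)$ by Lemma 1(c). Each coefficient in (3.4) multiplies a quantity of
order $O_p(N^{-1/2})$, so
\[
\hat\mu_{DR2}-\mu_y=A(e)-b(e)\T U+B(g)+o_p(N^{-1/2}).
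\]
Since $M(e+g)=0$, the leading term is $L(e,g)$, whose variance is (2.1). \done

\head{A.5 Examples on the Regularity Conditions}
These examples play no part in the proofs. Each satisfies C1--C6 as printed in CLW, and
they correspond to the three differences listed in Section A.1.

\medskip
\no{\em Example 1.} Let $x_i=(1,z_i)\T$, where $z$ takes the values $-1,0,1$ in proportions
$1/4,1/2,1/4$. Let $y=z$, $m\equiv0$ and $\theta_0=0$. Let $\SB$ be $\{i:z_i=0\}$ or its
complement, with probability $1/2$ each. Then $B(x)=M(x)$ and $B(y)=M(y)$ always. For the
first choice of $\SB$, one score equation reads $\sum_{i\in\SA}z_i=0$. With independent
$R_i$, $\hat\theta$ therefore fails to exist with probability at least $1/2-o(1)$.

\medskip
In the next two examples $x_i$ is scalar, $x_i=1$ for $i\ge2$, and $\SB$ contains unit $1$
with certainty and every other unit independently with probability $1/2$.

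\medskip
\no{\em Example 2.} Let $x_1=\log N$, $\theta_0=0$, $y\equiv0$, $\beta^*=0$ and
$\hat\beta=N^{-1/2}$. By Lemma 1, $\hat p_i\to1/2$ uniformly in probability. For
$m(x,\beta)=\beta+\exp(x)$ we get $\hat\mu_{DR2}=1-2R_1+o_p(1)$, which is inconsistent. For
$m(x,\beta)=\beta\exp(x)$ we get $N^{1/2}\hat\mu_{DR2}=1-2R_1+o_p(1)$, although $V(e,g)=0$.
Each choice violates just one half of {\bf D5}(c).

\medskip
\no{\em Example 3.} Let $x_1=-N^{1/4}$ and $\pi_i=3/4$ for all $i$. Let the $y_i$ be
independent $N(0,1)$ variables and $m(x,\beta)=\beta$, so that the outcome model holds
with $\beta^*=0$. Here $\nabla l(\theta)=3/4-\psi(\theta)+o_p(1)$ uniformly in $\theta$, so
$\hat\theta\to\log3>1$ in probability. With probability tending to one,
$1/\hat p_1>\exp(N^{1/4})$ while all other weights are below $2$. On the event $R_1=1$ we
thus have $\hat\mu_{DR2}-\mu_y=y_1+o_p(1)$, and double robustness fails. This is the
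sensitivity to extreme weights discussed by Kang and Schafer (2007), and it is excluded by
$p_i\ge c$.

\par\bigskip
\no{\bf REFERENCES}
\par\medskip

\begingroup
\parindent 0pt
\parskip 3pt
\everypar{\hangindent 1em}

Bach, F. (2010), ``Self-Concordant Analysis for Logistic Regression,''
{\em Electronic Journal of Statistics}, 4, 384--414.

Chen, Y., Li, P., and Wu, C. (2020), ``Doubly Robust Inference With Nonprobability Survey
Samples,'' {\em Journal of the American Statistical Association}, 115, 2011--2021.
Preprint arXiv:1805.06432 (2018).

Fahrmeir, L., and Kaufmann, H. (1985), ``Consistency and Asymptotic Normality of the
Maximum Likelihood Estimator in Generalized Linear Models,''
{\em The Annals of Statistics}, 13, 342--368.

Hjort, N.L., and Pollard, D. (1993), ``Asymptotics for Minimisers of Convex Processes,''
technical report, available as arXiv:1107.3806.

Kang, J.D.Y., and Schafer, J.L. (2007), ``Demystifying Double Robustness: A Comparison of
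Alternative Strategies for Estimating a Population Mean from Incomplete Data,''
{\em Statistical Science}, 22, 523--539.

Kim, J.K., and Kim, J.J. (2007), ``Nonresponse Weighting Adjustment Using Estimated
Response Probability,'' {\em The Canadian Journal of Statistics}, 35, 501--514.

Kim, J.K., and Rao, J.N.K. (2009), ``A Unified Approach to Linearization Variance
Estimation from Survey Data after Imputation for Item Nonresponse,''
{\em Biometrika}, 96, 917--932.

Kim, J.K., and Wang, Z. (2019), ``Sampling Techniques for Big Data Analysis,''
{\em International Statistical Review}, 87, S177--S191. Preprint arXiv:1801.09728.

Leedy, C., and Kim, J.K. (2026), ``Data Integration Using Propensity Score Weighting under
Missing at Random,'' arXiv:2611.03353.

Randles, R.H. (1982), ``On the Asymptotic Normality of Statistics with Estimated
Parameters,'' {\em The Annals of Statistics}, 10, 462--474.

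Robins, J.M., Rotnitzky, A., and Zhao, L.P. (1994), ``Estimation of Regression Coefficients
When Some Regressors Are Not Always Observed,''
{\em Journal of the American Statistical Association}, 89, 846--866.

Seaman, S.R., Nyberg, T., et al.\ (2025), ``Doubly Robust Integration of Nonprobability and
Probability Survey Data,'' arXiv:2508.05859, revised 2026.

Tsiatis, A.A. (2006), {\em Semiparametric Theory and Missing Data}, Springer, New York.

Wu, C. (2022), ``Statistical Inference with Non-probability Survey Samples,''
{\em Survey Methodology}, 48, 283--311.

\endgroup

\end{document}
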